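\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{kor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}

\title{On a direct proof of the AR(1) characterization\\ of strictly stationary processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strictly stationary processes in discrete time were characterized by Voutilainen, Viitasaari and Ilmonen through an AR(1) equation with dependent noise. Their proof and its later extensions obtain the noise from an auxiliary self-similar process. We prove the full characterization, with no moment assumptions, from a single telescoping sum. The proof shows that the convergence condition imposed on the noise follows from the other conditions. It also applies to multivariate random fields.
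\end{abstract}

\section{Introduction}

Autoregressive equations are among the basic models of stationary time series. Classically they are driven by white or IID noise. If the noise is allowed to be dependent, an equation of order one already describes every strictly stationary process. The precise statement is Theorem~1 of Voutilainen, Viitasaari and Ilmonen \cite{VVI17}, on which their estimation method is built. In this paper we give a short direct proof of that theorem.

For the classical theory we refer to \cite{BD}. Strictly stationary solutions of ARMA equations with IID noise were determined, without moment assumptions, in \cite{BL}. Continuous stationary processes were characterized by a Langevin equation in \cite{Vii}, where the discrete case was also outlined. A complete proof in discrete time was given in \cite[Appendix~A]{VVI17}. The result was later extended to multivariate processes in \cite{Vou20}, to random fields in \cite{VVI24}, and to multivariate random fields in \cite{Vou24}.

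All the proofs of the characterization that we know of use the Lamperti transform \cite{Lam}. In \cite{VVI17} and \cite{Vou20}, the stationary process is first turned into a self-similar one. A lemma then constructs the noise from the self-similar process and verifies two properties: its increments are stationary, and a weighted series of them converges. Transforming back yields the equation. The converse is proved by a separate iteration of the equation, and uniqueness is derived from the resulting infinite series. The possibility of starting directly from the residuals $X_t-\phi X_{t-1}$ is raised in the remark closing \cite[Appendix~A]{VVI17}. It is set aside there because, without moments, the convergence of the series is not clear.

We show that the direct route works. The equation leaves only one candidate for the noise, so uniqueness is immediate. For this candidate the series telescopes, and the same computation gives both its convergence and the converse implication. Self-similarity, Lamperti's theorem and the lemma on the noise all drop out, and no new tool replaces them. We only use that stationarity is preserved by finite moving averages and by limits in probability. The earlier proofs need these two facts as well, and we prove them below.

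The ingredients are not ours. The telescoping identity is the textbook iteration of an AR(1) equation \cite[Section~3.1]{BD}, and our passage from the noise back to the process is in substance that of \cite{VVI17}. The cancellation also appears, in terms of the self-similar process, in \cite[Lemma~3]{VVI17}. The closest earlier argument is the proof of \cite[Theorem~2.30]{VVI24}. It reuses the iteration from the converse to obtain convergence, but still obtains the noise and the stationarity of its increments from the Lamperti transform. Our contribution is to reduce the whole theorem to one application of the identity.

Section~\ref{sec:main} contains the definitions, the theorem and its complete proof, followed by a corollary and two examples. In Section~\ref{sec:fields} we state the version for multivariate fields, and in Appendix~\ref{app} we prove it by the same argument.

\section{On AR(1) characterization without self-similarity}\label{sec:main}

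In this section processes are real-valued and indexed by $\Z$. Random variables that agree almost surely are identified, and we write $\Delta_tG=G_t-G_{t-1}$.

\begin{defi}
A process $X$ is called strictly stationary, or just stationary, if for all $k\ge1$ and $n_1,\ldots,n_k\in\Z$ the law of $(X_{t+n_1},\ldots,X_{t+n_k})$ does not depend on $t\in\Z$.
\end{defi}

The admissible noises are those of \cite{Vii} and \cite[Definition~3]{VVI17}.

\begin{defi}
For $H>0$, the class $\mathcal G_H$ consists of the processes $G$ such that $G_0=0$, the process $(\Delta_tG)_{t\in\Z}$ is stationary, and
\begin{equation}\label{series}
\sum_{t=k}^0e^{tH}\Delta_tG
\end{equation}
converges in probability to an almost surely finite random variable as $k\to-\infty$.
\end{defi}

We record the two standard facts mentioned in the introduction.

\begin{lemma}\label{closure}
\begin{itemize}
\item[(1)] If $U$ is stationary, then so is every finite moving average $V_t=\sum_{j=0}^mc_jU_{t-j}$ with constant coefficients.
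\item[(2)] If $U^{(1)},U^{(2)},\ldots$ are stationary and $U^{(m)}_t\to U_t$ in probability for every $t$, then $U$ is stationary.
\end{itemize}
\end{lemma}

\begin{proof}
In (1), the vector $(V_{t+n_i})_i$ is the image of $(U_{t+n_i-j})_{i,j}$ under a fixed linear map, and the law of the latter does not depend on $t$. In (2), the law of $(U_{t+n_i})_i$ is the weak limit of the laws of $(U^{(m)}_{t+n_i})_i$, none of which depends on $t$.
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{VVI17}}]\label{main}
Fix $H>0$. A process $X$ is strictly stationary if and only if
\begin{equation}\label{past}
e^{tH}X_t\to0\quad\text{in probability as }t\to-\infty
\end{equation}
and there is a unique $G\in\mathcal G_H$ such that
\begin{equation}\label{langevin}
\Delta_tX=\bigl(e^{-H}-1\bigr)X_{t-1}+\Delta_tG,\qquad t\in\Z.
\end{equation}
\end{theorem}

\begin{proof}
Put $\phi=e^{-H}$ and $Z_t=X_t-\phi X_{t-1}$. Equation \eqref{langevin} says that $\Delta_tG=Z_t$ for all $t$, and exactly one process $G$ with $G_0=0$ has these increments. This settles uniqueness. It remains to show that $X$ is stationary if and only if \eqref{past} holds and this $G$ lies in $\mathcal G_H$.

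A stationary $X$ satisfies \eqref{past}, because $e^{tH}X_t$ has the law of $e^{tH}X_0$. We may therefore assume \eqref{past} in both directions. Then, for every $t$,
\begin{equation}\label{telescope}
S^{(n)}_t:=\sum_{j=0}^{n-1}\phi^jZ_{t-j}=X_t-\phi^nX_{t-n}\longrightarrow X_t
\quad\text{in probability as }n\to\infty,
\end{equation}
since the sum telescopes and $\phi^nX_{t-n}=e^{-tH}e^{(t-n)H}X_{t-n}$. As $S^{(n)}_0$ is the sum \eqref{series} with $k=1-n$, that sum converges to $X_0$. Hence $G\in\mathcal G_H$ if and only if $Z$ is stationary.

If $X$ is stationary, then so is $Z$ by Lemma~\ref{closure}(1). If $Z$ is stationary, then so is each $S^{(n)}$ by Lemma~\ref{closure}(1), and hence so is $X$ by \eqref{telescope} and Lemma~\ref{closure}(2).
\end{proof}

The convergence of \eqref{series} was deduced in the proof and never assumed. Thus we have also proved the following form of the characterization, in which the class $\mathcal G_H$ does not appear.

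\begin{kor}
Fix $H>0$. A process $X$ is strictly stationary if and only if it satisfies \eqref{past} and $(X_t-e^{-H}X_{t-1})_{t\in\Z}$ is strictly stationary.
\end{kor}

\begin{rem}
The concern in \cite{VVI17} about the direct route comes from \cite[Proposition~2.1]{Vii}, which exhibits IID increments for which \eqref{series} diverges. That example does not affect the proof, since we only sum increments of the form $X_t-\phi X_{t-1}$ with $X$ satisfying \eqref{past}.
\end{rem}

The first example below shows that \eqref{past} cannot be omitted. The second shows that the cancellation in \eqref{telescope} cannot be replaced by an estimate of absolute values.

\begin{ex}
The deterministic process $X_t=e^{-tH}$ solves \eqref{langevin} with $G=0\in\mathcal G_H$, but it is not stationary.
\end{ex}

\begin{ex}
Let the $X_t$ be IID with $\Prob(X_0>x)=1/\log x$ for $x\ge e$. The events $\{\phi^nX_{-n}>1\}$ are independent, and for $n\ge1/H$ they have probability $1/(nH)$. By the second Borel--Cantelli lemma, almost surely $X_0-S^{(n)}_0>1$ for infinitely many $n$. On the other hand, \eqref{telescope} implies that $X_0-S_0^{(n)}\to0$ almost surely along a subsequence. Thus the sums \eqref{series} converge in probability but diverge almost surely.
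\end{ex}

\section{Random fields}\label{sec:fields}

We now consider $\mathbb R^d$-valued fields indexed by $\Z^N$. Such a field is stationary if its finite-dimensional distributions are invariant under all translations of $\Z^N$. Let $B_l$ be the backward shift in the $l$th coordinate, that is, $(B_lX)_t=X_{t-u_l}$, where $u_l$ is the $l$th unit vector. The increment field of $G$ is $\Delta G=\prod_{l=1}^N(I-B_l)G$, and its value at $t$ is denoted by $\Delta_tG$.

Fix commuting symmetric positive definite $d\times d$ matrices $\Theta_1,\ldots,\Theta_N$, and write $t*\Theta=\sum_lt_l\Theta_l$. Inequalities between multi-indices are understood coordinatewise.

\begin{defi}[{\cite[Definition~2.15]{Vou24}}]
The class $\mathcal G_{\Theta,0}$ consists of the fields $G$ such that $G_t=0$ whenever some $t_l=0$, the field $\Delta G$ is stationary, and the iterated limit
\begin{equation}\label{fieldseries}
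\lim_{k_1\to-\infty}\cdots\lim_{k_N\to-\infty}\ \sum_{k\le j\le t}e^{j*\Theta}\Delta_jG
\end{equation}
exists in probability for every $t\in\Z^N$.
\end{defi}

The following is the characterization of \cite[Theorem~2.34]{Vou24}, written with shift operators. For $N=1$ it is \cite[Theorem~2.4]{Vou20}.

\begin{theorem}\label{fields}
A field $X$ is stationary if and only if the following two conditions hold.
\begin{itemize}
\item[(1)] For every $l$, we have $e^{t_l\Theta_l}X_t\to0$ in probability as $t_l\to-\infty$ with the other coordinates of $t$ fixed.
\item[(2)] There is a unique $G\in\mathcal G_{\Theta,0}$ such that $\prod_{l=1}^N\bigl(I-e^{-\Theta_l}B_l\bigr)X=\Delta G$.
\end{itemize}
\end{theorem}

\appendix
\section{Proof of Theorem \ref{fields}}\label{app}

Put $A_l=e^{-\Theta_l}B_l$ and $Z=\prod_l(I-A_l)X$. The operators $A_l$ commute.

We first check that there is only one candidate for $G$. Let $J_l$ denote summation from zero in the $l$th coordinate: $J_lU$ is the unique field that vanishes on $\{t_l=0\}$ and satisfies $(I-B_l)J_lU=U$. The operator $J_l$ commutes with $J_m$ and $B_m$ for $m\ne l$. Hence $G=J_1\cdots J_NZ$ vanishes on all the hyperplanes $\{t_l=0\}$ and satisfies $\Delta G=Z$. If $G'$ has the same two properties, then $J_l(I-B_l)G'=G'$ for every $l$, and so $G'=J_1\cdots J_N\Delta G'=G$.

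A stationary $X$ satisfies condition (1), because $e^{t_l\Theta_l}X_t$ has the law of $e^{t_l\Theta_l}X_0$ and $e^{t_l\Theta_l}\to0$. We may therefore assume this condition in both directions. It gives, for every $t$ and $l$,
\[
(A_l^mX)_t=e^{-t_l\Theta_l}e^{(t_l-m)\Theta_l}X_{t-mu_l}\longrightarrow0
\quad\text{in probability as }m\to\infty.
\]
For a multi-index $n$ with positive entries, telescoping yields
\[
S^{(n)}:=\prod_{l=1}^N\bigl(I+A_l+\cdots+A_l^{n_l-1}\bigr)Z=\prod_{l=1}^N\bigl(I-A_l^{n_l}\bigr)X.
\]
When $n_1,\ldots,n_{N-1}$ are fixed, the first $N-1$ factors on the right form a fixed finite moving average. Letting $n_N\to\infty$ therefore removes the last factor. Continuing with $n_{N-1},\ldots,n_1$, we find that the iterated limit of $S^{(n)}_t$ in probability is $X_t$. Since
\[
e^{t*\Theta}S^{(n)}_t=\sum_{t-n<j\le t}e^{j*\Theta}\Delta_jG,
\]
the limit \eqref{fieldseries} exists. Hence $G\in\mathcal G_{\Theta,0}$ if and only if $Z$ is stationary.

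The proof of Lemma~\ref{closure} applies unchanged to vector-valued fields and matrix coefficients. If $X$ is stationary, then so is its finite moving average $Z$. If $Z$ is stationary, then so is each $S^{(n)}$, and $N$ applications of Lemma~\ref{closure}(2) show that $X$ is stationary. \qed

\end{document}
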